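# SmoothHess Profiles: Identifying ReLU Networks from One Point via Iterated Integrals

Claude

*Autonomous unpublished manuscript*

## Abstract

SmoothHess and SmoothGrad explain a prediction of a ReLU network by the Hessian and the gradient of its Gaussian smoothing. We ask what they reveal when the input is held fixed and only the noise level varies. Call an input *generic* if the hyperplanes carrying the network's kinks, and their intersections, all lie at different distances from it. For every network, almost every input is generic. We prove that two networks of any depth and width that have the same explanations at one input, generic for both, differ by a constant on the whole input space. SmoothHess alone determines exactly the even part of the network about that input, up to a constant, and SmoothGrad alone determines exactly the odd part. For an architecture with $P$ parameters, $2P+1$ random noise levels suffice. The proof expands the explanations in linearly independent iterated integrals. An eight-neuron example shows that genericity cannot be dropped.

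## 1 Introduction

An explanation of a prediction is meant to describe a model near one input. How much it says about the rest of the model limits what a user can learn from it, and determines what the owner of the model gives away [4].

SmoothGrad [2] and SmoothHess [1] are the gradient and the Hessian, at an input $x_0$, of the network convolved with $\mathcal N(0,\sigma^2I)$. Torop et al. [1] introduced SmoothHess to measure feature interactions in ReLU networks. In two experiments they fix $x_0$ and plot it against the scale $\sigma$. We call this curve the *SmoothHess profile*. The two experiments point in opposite directions. In Nested Interactions, the profile separates interactions planted at different distances from $x_0$. In Four Quadrant, interactions of $5,3,12$ and $-10$ are planted in the four quadrants, and the plot shows only their mean. This raises a question: *which ReLU networks can be told apart by their profiles at a single point?*

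One would expect most information to be lost. On each sphere around $x_0$, the two explanations see only spherical harmonics of degree at most two. Even among cubic polynomials in two variables, they fail to identify any function at any point. For a deep network, each entry of the profile is a sum of Gaussian integrals over possibly exponentially many polyhedra.

In this work, we show that this sum can nevertheless be taken apart, and that at a generic point it retains the whole network.

Our **main contributions** are as follows:

- We prove that the SmoothGrad and SmoothHess profiles at one generic input identify the function computed by a ReLU network, up to a constant. There is no condition on depth, width or weights.
- We determine exactly what each profile misses when used alone.
- We show that $2P+1$ random scales suffice for $P$ parameters, and we give a finite bound for arbitrary scales.
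- We show by examples that genericity is needed and that, in fixed dimension, the number of scales must grow linearly in $P$.

Sec. 2 reviews related work and Sec. 3 fixes notation. Sec. 4 states the results, Sec. 5 gives examples, and Sec. 6 discusses limitations. All proofs are in the appendices.

## 2 Related Work

**Reconstruction from Explanations and Queries:** The closest work is that of Milli et al. [4]. They recover a network with one hidden layer and $h$ linearly independent weight vectors from $O(h\log h)$ gradient queries at chosen inputs. They also reconstruct deeper models from SmoothGrad experimentally, using many inputs. Rolnick and Kording [5] and Carlini et al. [6] recover deep networks by placing many queries near their kinks. Networks with one hidden layer can also be learned from Stein-type moment tensors [7] or from Hessians at many inputs [8]. Sarangi et al. [9] show that no finite set of probe inputs identifies all ReLU networks.

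**Identifiability and Inverse Problems:** A separate line of work takes the function as known and asks whether it determines the weights [10, 11, 12]. Our results supply the preceding step, from explanations to the function. In geometry, Gravin et al. [13] recover a convex polytope from its moments in several generic directions. Agranovsky and Quinto [14] describe the sets of centers whose circular means determine a compactly supported planar function. A single center is never such a set.

**Tools:** Our dilation formula is a relative of Schläfli's differential formula and of Plackett's reduction formula [15]. Linear independence of iterated integrals goes back to Chen [16], and our proof adapts the argument of Deneufchâtel et al. [17]. The balancing condition in App. E is standard in tropical geometry [18]. The count $2P+1$ is Sontag's principle [19], which we adapt to a dependence on parameters that is only Lipschitz. Our bound for arbitrary scales uses the Wronskian method of Voorhoeve and van der Poorten [20].

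In contrast to the reconstruction results above, ours use one input, which need not be chosen, and derivatives of order at most two, for networks of arbitrary depth. We know of no earlier uniqueness theorem for such data. Our results concern exact values, however, and do not provide an efficient algorithm.

## 3 Technical Preliminary

**Arrangements:** An *arrangement* is a finite set of affine hyperplanes in $\mathbb R^d$. Its *flats* are the nonempty intersections of its members, together with $\mathbb R^d$. The *walls* of a flat $V$ are the flats in $V$ of one dimension less. They divide $V$ into open *chambers*.

A *step function* on $V$ is constant on each chamber, and its values on walls are ignored. Given a wall $B$ with unit normal $n$ in $V$, the *jump*
$$[c]_B(y)=\lim_{\eta\downarrow0}\big(c(y+\eta n)-c(y-\eta n)\big)$$
is a step function on $B$. A step function whose jumps all vanish is constant, because any two chambers are joined by a segment that crosses walls one at a time.

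**ReLU Network Background:** By a *ReLU network* we mean any continuous piecewise affine $f:\mathbb R^d\to\mathbb R$ with finitely many pieces. This includes logits, internal neurons and regression outputs.

The gradient $\nabla f$ is a vector-valued step function for some arrangement. By continuity of $f$, its jump across a hyperplane $A$ with unit normal $\nu_A$ has the form $c_A\nu_A$. The scalar function $c_A$ does not depend on the sign of $\nu_A$, and we call it the *weight* of $A$. The *kink arrangement* is
$$\mathcal A(f)=\{A: c_A\neq0\}.$$
The segment argument shows that $f$ is affine on each chamber of $\mathcal A(f)$. Hence each $c_A$ is a step function for $\mathcal A(f)$, and the weights determine $f$ up to an affine function.

**SmoothGrad and SmoothHess:** Let $q_\sigma$ be the density of $\delta\sim\mathcal N(0,\sigma^2I)$. By [3] and [1, Proposition 1], for Lipschitz $f$,
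$$\nabla(f*q_\sigma)(x_0)=\mathbb E[\nabla f(x_0+\delta)],\qquad \nabla^2(f*q_\sigma)(x_0)=\sigma^{-2}\,\mathbb E[\delta\,\nabla f(x_0+\delta)^T].\tag{1}$$
We write $s=1/\sigma$, and $\varphi,\Phi$ for the standard normal density and distribution function.

**Iterated Integrals:** A *word* $w$ is a finite sequence of positive reals, and $aw$ is $w$ with $a$ prepended. For $b\ge0$ define
$$I_\emptyset=1,\qquad I_{aw}(s)=\int_0^s e^{-au^2/2}I_w(u)\,du,\qquad E_{b,w}(s)=e^{-bs^2/2}I_w(s).$$
These functions are entire. Let $\mathcal I$ be the real span of the $I_w$.

**Lemma 1.** *The functions $E_{b,w}$ are linearly independent over the rational functions of $s$. In particular, if a finite sum $\sum_t\varphi(ts)J_t(s)$ vanishes on an interval, with distinct $t\ge0$ and $J_t\in\mathcal I$, then every $J_t$ is zero.*

The proof is in App. B.

## 4 SmoothHess Profiles

**Definition 1** (Profiles). *The SmoothGrad and SmoothHess profiles of $f$ at $x_0$ are the functions*
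$$G_f(\sigma)=\nabla(f*q_\sigma)(x_0),\qquad H_f(\sigma)=\nabla^2(f*q_\sigma)(x_0),\qquad\sigma>0 .$$

**Definition 2** (Generic input). *A point $x_0$ is generic for an arrangement if distinct flats lie at distinct distances from $x_0$. It is generic for $f$ if it is generic for $\mathcal A(f)$.*

Since $\mathbb R^d$ is a flat, a generic point lies on no kink hyperplane.

**Proposition 1.** *(a) For every ReLU network, the non-generic inputs lie in a finite union of quadrics and so have measure zero. (b) Fix $x_0$ and a fully connected architecture with biases. Then $x_0$ is generic for $f_\theta$ for almost every parameter $\theta$.*

From now on we translate so that $x_0=0$.

**Expansion over Kinks:** For a flat $V$, let $p_V$ be its point nearest to the origin and put $t_V=\|p_V\|$. Let $Z_V$ be a standard Gaussian vector in the direction space of $V$. For a step function $c$ on $V$, define
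$$\Gamma[c](s)=\mathbb E\,c(p_V+Z_V/s),$$
and write $\Gamma_A^f=\Gamma[c_A]$ for the weights of $f$.

**Proposition 2.** *For every ReLU network $f$, each $\Gamma^f_A$ lies in $\mathcal I$, and*
$$H_f(1/s)=s\sum_{A\in\mathcal A(f)}\varphi(t_As)\,\Gamma^f_A(s)\,\nu_A\nu_A^T,\qquad \frac{d}{ds}G_f(1/s)=-\sum_{A\in\mathcal A(f)}\varphi(t_As)\,\Gamma^f_A(s)\,p_A .\tag{2}$$

In particular the profiles are analytic, so profiles that agree on an interval agree everywhere. Both propositions are proved in App. C.

**Identification from One Point:** Our main result is the following.

**Theorem 1.** *Let $x_0$ be generic for the ReLU network $f$. Let $g$ be any ReLU network with $G_g=G_f$ and $H_g=H_f$ on an interval of scales. Then $|\mathcal A(g)|\ge|\mathcal A(f)|$, and if equality holds then $f-g$ is constant. In particular, $f-g$ is constant whenever $x_0$ is also generic for $g$.*

Thus, up to a constant, $f$ is the unique network with the fewest kink hyperplanes that fits the explanations.

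Lemma 1 separates the terms of (2), although no finite set of samples or leading asymptotic term need do so. The trace of each SmoothHess term gives $\Gamma_A^f$. The matching SmoothGrad term then gives $p_A$, and hence $A$. It remains to recover the step function $c_A$ from the scalar function $\Gamma_A^f$. Differentiating $\Gamma_A^f$ produces a sum of the same form over the walls of $A$, so the argument repeats in one dimension less. The proof is in App. D.

**SmoothHess Alone:** SmoothHess cannot see odd functions, and SmoothGrad cannot see even ones. At a generic point nothing else is lost.

To describe the ambiguity exactly, say that $A\in\mathcal A(f)$ *changes at* its wall $F$ if $[c_A]_F\ne0$. Link two kink hyperplanes if they change at the same $F$, and let $\mathcal C_1,\dots,\mathcal C_k$ be the components of the resulting graph. Lemma 5 in App. E shows that
$$f=\ell+f_1+\dots+f_k,\tag{3}$$
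where $\ell$ is affine and $f_i$ is a ReLU network with $\mathcal A(f_i)=\mathcal C_i$.

**Theorem 2.** *Let $x_0=0$ be generic for both $f$ and $g$.*

*(a) The following are equivalent:*

1. *$H_f=H_g$.*
2. *$g(x)$ equals $\sum_if_i(\epsilon_ix)$ plus an affine function, for some signs $\epsilon_i=\pm1$.*
3. *$f-g$ is an odd function plus a constant.*

*(b) $G_f=G_g$ if and only if $f-g$ is even.*

So SmoothHess alone leaves at most $2^k$ candidates, up to affine terms. If the graph is connected, it leaves only $f(x)$ and $f(-x)$.

The difficulty is that (2) determines each hyperplane only up to the reflection $A\mapsto-A$. We show that linked hyperplanes must be reflected together, because at least three of them change at any wall where one does. The proof is in App. E.

**Corollary 1.** *If $x_0$ is generic for $f$ and $g$ and $H_f=H_g$, then $f$ and $g$ have the same SmoothHess at $x_0$ for every covariance matrix. The same holds for their smoothed derivatives of every positive even order.*

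Indeed, those derivatives of a centered Gaussian density are even functions with integral zero. So, for networks at generic points, the isotropic profile already contains all even-order interactions at all covariances.

**Finitely Many Scales:** An *architecture* is a fixed feedforward composition of affine maps, ReLUs and max pooling. Its coefficients are constants or coordinates of $\theta\in\mathbb R^P$, and may be shared.

**Theorem 3.** *Fix $x_0$. Each statement below holds for $H$, and also for $G$.*

*(a) Fix an architecture. For almost every $(\sigma_1,\dots,\sigma_{2P+1})\in(0,\infty)^{2P+1}$, the following holds for all $\theta,\theta'$ at once: if the profiles of $f_\theta$ and $f_{\theta'}$ agree at these scales, then they are equal.*

*(b) Let $n\ge1$ and $|\mathcal A(f)|+|\mathcal A(g)|\le n$. If the profiles of $f$ and $g$ agree at more than $d^8n^{4d}$ distinct scales, then they are equal.*

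The proof is in App. F. Combining the results, fix a fully connected architecture and any input, and draw $2P+1$ scales uniformly from any interval. Almost surely, the explanations at those scales separate, up to constants, all functions whose parameters lie outside one null set.

## 5 Examples

All examples are exact computations at $x_0=0$.

**A Deep Network:** Let $f(x)=\max\{0,x_1-1,x_2-2\}$. Its kink lines lie at distances $1$, $2$ and $1/\sqrt2$, and they meet at a vertex at distance $\sqrt5$. So the origin is generic. With $\nu=(-1,1)^T/\sqrt2$,
$$\frac{H_f(1/s)}{s}=\varphi(s)\Phi(2s)\,e_1e_1^T+\varphi(2s)\Phi(s)\,e_2e_2^T+\sqrt2\,\varphi\!\Big(\frac{s}{\sqrt2}\Big)\Phi\!\Big(-\frac{3s}{\sqrt2}\Big)\,\nu\nu^T .$$
The last term comes from the nearest line, yet it decays fastest as $\sigma\to0$. Decay rates therefore need not give the distances $t_A$, whereas the expansion in the functions $E_{b,w}$ does. All three lines change at the vertex, so $k=1$ in (3).

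**Genericity Is Needed:** Let $\nu_j=(\cos\frac{j\pi}4,\sin\frac{j\pi}4)^T$ and
$$u(x)=\sum_{j=0}^7(-1)^j\max\{0,\langle\nu_j,x\rangle-1\}.$$
This network is even and not constant. Its kink lines all lie at distance $1$, and $\sum_j(-1)^j\nu_j\nu_j^T=0$. Hence $G_u=0$ and $H_u=0$. Since $u$ can be added to any network on $\mathbb R^2$, some condition on $g$ in Theorem 1 is unavoidable.

**Piecewise Linearity Is Needed:** The polynomial $x_1^3-3x_1x_2^2$ is harmonic, so Gaussian smoothing leaves it unchanged. Its gradient and Hessian vanish at the origin. Its translates show that no cubic polynomial is identified at any point. Thus Theorem 1 does not follow from counting parameters.

**Linearly Many Scales Are Needed:** Consider
$$\sum_{j=1}^m a_j\max\{0,\langle p_j,x\rangle-\|p_j\|^2\},$$
with $a_j\neq0$, hyperplanes in general position and the origin generic. A small neighborhood of such $(a_j,p_j)_j$ in $\mathbb R^{m(d+1)}$ gives functions that are distinct up to constants, all with the origin generic.

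The explanations at $K$ scales consist of $Kd(d+3)/2$ numbers, which depend continuously on the parameters. By invariance of domain, identification requires $K\ge 2m(d+1)/(d(d+3))$. For fixed $d$, the linear dependence on $P$ in Theorem 3(a) is therefore optimal.

## 6 Conclusion and Future Work

At a generic input, the SmoothHess profile determines the even part of a ReLU network up to a constant, and the SmoothGrad profile determines the odd part. Together they determine the function everywhere, up to a constant, and finitely many scales suffice.

**Limitations:** The theorems identify the function, not its weights, and do not cover SoftMax outputs. They assume exact explanations rather than Monte Carlo estimates. No stability estimate can hold uniformly over generic inputs: at generic points approaching the origin, the explanations of the network $u$ in Sec. 5 tend to those of the zero network. We leave open quantitative stability away from such points, efficient reconstruction, and the optimal dependence of the number of scales on $d$.

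## A Societal Impacts

Restricting users to explanations of their own input does not, in principle, keep a model secret if they may vary the noise level. Our results require exact values and do not amount to a practical attack.

## B Proof of Lemma 1

We have
$$E_{b,\emptyset}'=-bsE_{b,\emptyset},\qquad E_{b,aw}'=-bsE_{b,aw}+E_{b+a,w}.$$
Call a finite set $S$ of pairs $(b,w)$ *closed* if $(b,aw)\in S$ implies $(b+a,w)\in S$. Every finite set lies in a closed one. Order a closed set $S$ totally, with shorter words first.

For $v\in\mathbb R(s)^S$, put $\langle v\rangle=\sum v_{b,w}E_{b,w}$. Then $\langle v\rangle'=\langle\mathcal Dv\rangle$, where
$$(\mathcal Dv)_{b,w}=v_{b,w}'-bs\,v_{b,w}+\sum_av_{b-a,aw},$$
and entries outside $S$ are zero.

Call $v$ *monic at* $(b_0,w_0)$ if this is its last nonzero index and the entry there is $1$. The formula for $\mathcal D$ gives:

> (∗) If $v$ is monic at $(b_0,w_0)$, then $(\mathcal D+b_0s)v$ is supported on strictly earlier indices.

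Suppose that $\langle v\rangle=0$ for some $v\ne0$. Choose such a $v$ whose last nonzero index $(b_0,w_0)$ is as early as possible, and scale it to be monic. Since $\langle(\mathcal D+b_0s)v\rangle=0$, minimality and (∗) give $(\mathcal D+b_0s)v=0$.

At an index $(b,w)$ with $w$ as long as $w_0$, this equation reads $v_{b,w}'=(b-b_0)s\,v_{b,w}$. The logarithmic derivative of a nonzero rational function tends to $0$ at infinity. Hence $v_{b,w}=0$ unless $b=b_0$.

If $w_0$ is empty, the relation is therefore $e^{-b_0s^2/2}=0$, which is false. Otherwise write $w_0=aw$ and put $r=v_{b_0+a,w}$. By the previous paragraph, the equation at $(b_0+a,w)$ is
$$r'-as\,r+1=0 .$$
At a complex pole of $r$, the term $r'$ would have a pole of higher order than the other terms. So $r$ is a polynomial, and it is not zero. Then $asr$ has larger degree than both $r'$ and $1$, a contradiction.

The last assertion of the lemma follows by analytic continuation and by expanding each $J_t$ in the $I_w$. ∎

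## C Proofs of Propositions 1 and 2

### C.1 Proposition 1

(a) The squared distance from $x_0$ to a flat $V$ is a polynomial in $x_0$ of degree at most two, with zero set $V$. Distinct flats therefore give distinct polynomials. A point is non-generic only if one of their finitely many differences vanishes there.

(b) Let $\mathcal N$ be the set of $\theta$ for which $x_0$ is not generic. Membership in $\mathcal N$ is a first-order statement over the reals, since every flat is an intersection of at most $d$ kink hyperplanes. So $\mathcal N$ is semialgebraic, and hence measurable.

Let $\theta_v$ be $\theta$ with the first-layer bias $b^{(1)}$ replaced by $b^{(1)}+W^{(1)}v$. The map $\theta\mapsto\theta_v$ preserves Lebesgue measure, and $f_{\theta_v}(x)=f_\theta(x+v)$. By Tonelli's theorem and (a),
$$|\mathcal N|=\int_{[0,1]^d}\!\int\mathbf 1[\theta_v\in\mathcal N]\,d\theta\,dv=\int\!\int_{[0,1]^d}\mathbf 1[x_0+v\text{ is not generic for }f_\theta]\,dv\,d\theta=0.\qquad∎$$

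### C.2 Proposition 2

For a wall $B$ of a flat $V$, write $p_B-p_V=r_Bn_B$, where $r_B\ge0$ and $n_B$ is a unit normal to $B$ in $V$. By Pythagoras,
$$r_B^2=t_B^2-t_V^2 .$$
Jumps are taken in the direction $n_B$.

**Lemma 2** (Dilation formula). *For a step function $c$ on $V$, we have $\Gamma[c]\in\mathcal I$ and*
$$\Gamma[c]'(s)=-\sum_{B\text{ wall of }V}r_B\,\varphi(r_Bs)\,\Gamma\big[[c]_B\big](s).\tag{4}$$

*Proof.* If $V$ is a point, $\Gamma[c]$ is constant and there is nothing to prove. Otherwise, let $\rho_s$ be the density of $p_V+Z_V/s$ on $V$, and let $y$ be the position relative to $p_V$. Then
$$s\,\partial_s\rho_s=(\dim V-s^2\|y\|^2)\rho_s=\operatorname{div}(y\rho_s).$$
Apply the divergence theorem on each chamber. Gaussian decay removes the terms at infinity, so
$$s\,\Gamma[c]'(s)=-\sum_B\int_B[c]_B\,\langle y,n_B\rangle\,\rho_s .$$
On $B$ we have $\langle y,n_B\rangle=r_B$, and $\rho_s$ equals $s\varphi(r_Bs)$ times the density of $p_B+Z_B/s$. This gives (4).

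For almost every $z$, the value $c(p_V+z/s)$ is eventually constant as $s\downarrow0$. So $\Gamma[c](0^+)$ exists by dominated convergence. Integrating (4) from $0$ and inducting on $\dim V$ gives $\Gamma[c]\in\mathcal I$. Walls with $r_B=0$ contribute nothing. ∎

By (1), $G_f(1/s)=\Gamma[\nabla f](s)$ with $V=\mathbb R^d$. Apply (4) to each coordinate. Since $[\nabla f]_A=c_A\nu_A$ and $t_A\nu_A=p_A$, we obtain the second identity in (2).

For the first, (1) and the divergence theorem give
$$H_f(1/s)=-\int\nabla\rho_s\,\nabla f^T=\sum_A\nu_A\nu_A^T\int_Ac_A\,\rho_s=s\sum_A\varphi(t_As)\,\Gamma_A^f(s)\,\nu_A\nu_A^T.\qquad∎$$

## D Proof of Theorem 1

**Lemma 3** (Rigidity). *Let the origin be generic for an arrangement, and let $c$ be a step function on one of its flats $V$. If $\Gamma[c]=0$, then $c=0$.*

*Proof.* We induct on $\dim V$. The case of a point is trivial.

By genericity, the numbers $r_B^2=t_B^2-t_V^2$ for the walls $B$ of $V$ are positive and distinct. Hence (4) and Lemma 1 give $\Gamma[[c]_B]=0$ for every wall. By induction, all jumps of $c$ vanish. So $c$ is constant, and that constant is $\Gamma[c]=0$. ∎

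Apply Lemma 1 to each entry of (2). If $H_f=H_g$, then for every $t\ge0$,
$$\sum_{A\in\mathcal A(f):\,t_A=t}\Gamma^f_A\,\nu_A\nu_A^T=\sum_{B\in\mathcal A(g):\,t_B=t}\Gamma^g_B\,\nu_B\nu_B^T.\tag{5}$$
If $G_f=G_g$, then for every $t\ge0$,
$$\sum_{A\in\mathcal A(f):\,t_A=t}\Gamma^f_A\,p_A=\sum_{B\in\mathcal A(g):\,t_B=t}\Gamma^g_B\,p_B.\tag{6}$$

Let $A\in\mathcal A(f)$ and $t=t_A$. By genericity, the left side of (5) has a single term, and by Lemma 3 that term is nonzero. So $g$ has a kink hyperplane at distance $t_A$. These distances are distinct, which proves $|\mathcal A(g)|\ge|\mathcal A(f)|$.

Suppose equality holds. Then $g$ has exactly one kink hyperplane $A^*$ at each distance $t_A$, and no others. Taking traces in (5) gives $\Gamma^g_{A^*}=\Gamma_A^f\neq0$. Then (6) gives $p_{A^*}=p_A$. A hyperplane that misses the origin is determined by its nearest point, so $A^*=A$.

Thus $\mathcal A(g)=\mathcal A(f)$. On each $A$, the difference of the two weights is a step function for this generic arrangement, and its Gaussian average is zero. By Lemma 3 the weights agree, so $f-g$ is affine. Its gradient is $G_f-G_g=0$, so it is constant.

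Finally, if $x_0$ is also generic for $g$, exchanging $f$ and $g$ shows that equality holds. ∎

## E Proof of Theorem 2

### E.1 Preliminary

For a flat $F$ of $\mathcal A(f)$ of codimension two, let $\mathcal B_F$ be the set of kink hyperplanes that change at $F$. In the plane normal to $F$, each $A\supset F$ is a line. Let $e_A$ be a unit vector along it, and take the jump $[c_A]_F$ in the direction $e_A$.

**Lemma 4** (Balancing). *For $y$ in any chamber of $F$,*
$$\sum_{A\supset F}[c_A]_F(y)\,e_A=0.\tag{7}$$
*Consequently, $\mathcal B_F$ is empty or has at least three elements.*

*Proof.* Traverse a small circle around $y$ in the normal plane, and let $R$ be the quarter turn in the direction of travel. The circle crosses $A$ twice, and the two jumps of $\nabla f$ add up to $[c_A]_F(y)Re_A$. The total change of $\nabla f$ is zero, which gives (7).

The vectors $e_A$ are pairwise non-parallel, so (7) cannot have exactly one or two nonzero terms. ∎

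**Lemma 5** (Decomposition). *For each component $\mathcal C_i$ there is a ReLU network $f_i$ with $\mathcal A(f_i)=\mathcal C_i$ and the same weights as $f$ on $\mathcal C_i$. Hence (3) holds.*

*Proof.* Set $f_i=0$ on one chamber of $\mathcal A(f)$, and extend it along polygonal paths that cross hyperplanes one at a time. On crossing $A\in\mathcal C_i$ at $y$, in the direction of the unit normal $n$, add the affine function $x\mapsto c_A(y)\langle n,x-y\rangle$. On crossing any other hyperplane, add nothing. The increment depends only on the two chambers, and it changes sign when the crossing is reversed.

We check that closed paths have total increment zero. A closed path bounds a polygonal disc in general position. This disc misses all flats of codimension at least three, and meets those of codimension two transversally in finitely many points. So it suffices to treat a small circle around a point $y$ in a chamber of a codimension-two flat $F$.

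The total increment around that circle is an affine function vanishing at $y$. Its gradient is $R$ times the part of the sum (7) with $A\in\mathcal C_i$. The set $\mathcal B_F$ is either contained in $\mathcal C_i$ or disjoint from it, so this part is zero.

Thus $f_i$ is well defined. It is continuous because each increment vanishes on the hyperplane crossed, and it has the stated weights. Finally, $f-\sum_if_i$ has no kinks, so it is affine. ∎

### E.2 Main Result

In (a), condition 2 implies condition 3, because each $f_i(x)-f_i(-x)$ is odd. Condition 3 implies condition 1, because $\nabla^2q_\sigma$ is even and has integral zero. In (b), an even function has zero SmoothGrad, because $\nabla q_\sigma$ is odd. We prove the two remaining implications together. Assume $H_f=H_g$ in case (a), and $G_f=G_g$ in case (b).

*Step 1: hyperplanes agree up to reflection.* By genericity, each side of (5) or (6) has at most one term. By Lemma 3, and since $p_A\ne0$, a term that is present is nonzero. So there is a distance-preserving bijection $A\mapsto A^*$ from $\mathcal A(f)$ to $\mathcal A(g)$.

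In case (a), the trace of (5) gives $\Gamma^g_{A^*}=\Gamma^f_A$, and then $\nu_{A^*}=\pm\nu_A$. In case (b), (6) shows that $p_{A^*}$ is parallel to $p_A$, and the two have equal length. In both cases there are signs $\epsilon_A$ with
$$A^*=\epsilon_AA,\qquad\Gamma_{A^*}^g=\kappa_A\Gamma_A^f,\tag{8}$$
where $\kappa_A=1$ in case (a) and $\kappa_A=\epsilon_A$ in case (b).

*Step 2: linked hyperplanes have the same sign.* Let $A\in\mathcal B_F$. By Lemma 3, the term of $F$ in formula (4) for $(\Gamma_A^f)'$ is nonzero. No other wall of $A$ has the same value of $r$.

By (8) and Lemma 1, formula (4) for $(\Gamma^g_{A^*})'$ has a term with that value of $r$. So $A^*$ has a wall $F^*$ with
$$t_{F^*}^2=t_{A^*}^2+r^2=t_F^2 .$$
The origin is generic for $g$, so $\mathcal A(g)$ has only one flat at this distance. Hence $F^*$ is the same for all $A\in\mathcal B_F$.

By Lemma 4, two distinct members $A,B$ of $\mathcal B_F$ share a sign $\epsilon$. Then
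$$F^*=A^*\cap B^*=\epsilon(A\cap B)=\epsilon F.$$
For any $C\in\mathcal B_F$, both $\epsilon C$ and $\epsilon_CC$ therefore contain $F^*$. The hyperplanes $C$ and $-C$ are disjoint, since $0\notin C$. So $\epsilon_C=\epsilon$.

It follows that $\epsilon_A$ and $\kappa_A$ take constant values $\epsilon_i$ and $\kappa_i$ on each $\mathcal C_i$.

*Step 3: the weights agree.* Put $\tilde g(x)=\sum_i\kappa_if_i(\epsilon_ix)$. Its kink arrangement is $\{\epsilon_AA\}=\mathcal A(g)$. By the symmetry of the Gaussian and (8),
$$\Gamma^{\tilde g}_{A^*}=\kappa_A\Gamma_A^f=\Gamma^g_{A^*}.$$
Lemma 3, applied to $\mathcal A(g)$, shows that $g$ and $\tilde g$ have the same weights. So $g-\tilde g$ is affine.

In case (a), this is condition 2. In case (b), $f-g$ is the even function $\sum_{i:\epsilon_i=-1}\big(f_i(x)+f_i(-x)\big)$ plus an affine function. The gradient of that affine function is $G_f-G_g=0$, so $f-g$ is even. ∎

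## F Proof of Theorem 3

### F.1 Random Scales

Write $\eta=(\theta,\theta')\in\mathbb R^{2P}$ and $K=2P+1$. Let $D(\eta,\sigma)$ be one entry of the difference of the two profiles. It is analytic in $\sigma$.

By induction over layers, for parameters in a bounded set,
$$|f_\theta(x)-f_{\theta'}(x)|\le C(1+\|x\|)\,\|\theta-\theta'\|.$$
Each $\partial_\sigma^kD$ is an integral of $f_\theta-f_{\theta'}$ against a polynomial times a Gaussian, with coefficients smooth in $\sigma$. So each $\partial_\sigma^kD$ is locally Lipschitz in $(\eta,\sigma)$.

Call $(\sigma_1,\dots,\sigma_K)$ *bad* if, for some entry and some $\eta$, the function $D(\eta,\cdot)$ vanishes at every $\sigma_i$ without vanishing identically. In that case each zero has finite order, so there are $k_i\ge0$ with
$$\partial_\sigma^{k_i}D(\eta,\sigma_i)=0\ne\partial_\sigma^{k_i+1}D(\eta,\sigma_i).$$
By continuity, $(\eta,\sigma_1,\dots,\sigma_K)$ lies in a compact box $U\times J_1\times\dots\times J_K$ with rational corners such that $|\partial_\sigma^{k_i+1}D|\ge c>0$ on each $U\times J_i$.

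Consider the points of this box that satisfy $\partial_\sigma^{k_i}D(\eta,\sigma_i)=0$ for all $i$. For two such points, the mean value theorem gives
$$c\,|\sigma_i-\tilde\sigma_i|\le|\partial_\sigma^{k_i}D(\eta,\tilde\sigma_i)|=|\partial_\sigma^{k_i}D(\eta,\tilde\sigma_i)-\partial_\sigma^{k_i}D(\tilde\eta,\tilde\sigma_i)|\le L\|\eta-\tilde\eta\|,$$
where $L$ is a Lipschitz constant on the box. Their scale vectors therefore form a Lipschitz image of a subset of $\mathbb R^{2P}$, which is a null set in $\mathbb R^{2P+1}$.

There are countably many choices of entry, orders and box. So the bad set is null. ∎

### F.2 Arbitrary Scales

**Lemma 6.** *Let $S$ be a closed set of $N$ pairs, and let $v\in\mathbb R^S$ be nonzero. Then $\langle v\rangle$ has fewer than $N^4$ zeros in $(0,\infty)$.*

*Proof.* We use the notation of App. B. Scale $v$ to be monic and put $u_0=v$. Given $u_j$, monic at $i_j=(b_j,w_j)$, write
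$$(\mathcal D+b_js)u_j=\lambda_{j+1}u_{j+1},\tag{9}$$
with $u_{j+1}$ monic and $\lambda_{j+1}$ a nonzero rational function. Stop when the left side is zero. By (∗), the indices $i_j$ strictly decrease, so this happens at some $j=m\le N-1$.

By induction on $j\le m$, the vector $\mathcal D^jv$ equals $\lambda_1\cdots\lambda_ju_j$ plus a combination of $u_0,\dots,u_{j-1}$ with rational coefficients. The entries of $\mathcal D^jv$ are polynomials of degree at most $j$.

Let $\Delta_j$ be the minor of $(v,\mathcal Dv,\dots,\mathcal D^jv)$ in rows $i_0,\dots,i_j$. In these rows, $(u_0,\dots,u_j)$ is triangular with unit diagonal. Hence
$$\Delta_0=1,\qquad\Delta_j/\Delta_{j-1}=\lambda_1\cdots\lambda_j .$$
So each $\Delta_j$ is a nonzero polynomial of degree at most $j(j+1)/2$. Together they have $M\le(N^3-N)/6$ positive zeros. Away from these zeros, every $\lambda_j$ is finite and nonzero, and by (9) every $u_j$ is regular.

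On each of the $M+1$ complementary intervals, (9) gives
$$\big(e^{b_js^2/2}\langle u_j\rangle\big)'=e^{b_js^2/2}\lambda_{j+1}\langle u_{j+1}\rangle\qquad(j<m).$$
Also $e^{b_ms^2/2}\langle u_m\rangle$ is constant on the interval, and it is nonzero by Lemma 1. By Rolle's theorem, $\langle v\rangle$ has at most $m$ zeros in each interval. The total is at most $(M+1)(N-1)+M<N^4$. ∎

Apply (2) to $f-g$, which has at most $n$ kink hyperplanes, and expand by repeated use of (4). Each resulting term corresponds to a chain of flats $F_1\supset\dots\supset F_k$ with $F_j$ of codimension $j$. There are at most $n^k$ chains of length $k$. With $a_j=t_{F_j}^2-t_{F_{j-1}}^2$, a chain contributes only if all $a_j$ are positive, and its index is $(t_{F_1}^2,(a_2,\dots,a_k))$.

The pairs $(t_{F_j}^2,(a_{j+1},\dots,a_k))$, over all such chains and all $j\le k$, form a closed set. Its size is at most
$$\sum_{k=1}^dk\,n^k\le d^2n^d=:N .$$

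By Lemma 6, each entry of $H_{f-g}(1/s)/s$ and of $\frac{d}{ds}G_{f-g}(1/s)$ is identically zero or has fewer than $N^4$ zeros. By Rolle's theorem, each entry of $G_{f-g}$ is identically zero or has at most $N^4$ zeros. Since $N^4=d^8n^{4d}$, part (b) follows. ∎
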